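# The Price of Tolerance in Rawlsian Fairness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Joseph, Kearns, Morgenstern, Neel and Roth call a learning algorithm fair if it never gives a worse applicant a higher selection probability than a better one. We ask how far their regret bounds can be improved if a worse applicant may exceed a better applicant's probability $p$ by $g(p)$, for an arbitrary nondecreasing "tolerance" $g$. For linear contextual bandits with $k$ groups, $d\ge2$ features, independent contexts, $T\ge d^2k^5$ rounds and failure probability at most $1/72$, we bound the optimal regret above and below by an explicit formula in $g$. The bounds match up to logarithmic factors whenever $p+g(p)$ grows by at most a constant factor between $p=1/(8k)$ and $p=4/k$. For concave tolerances, only the number $g(1/k)$ matters. In general, much smaller probabilities can determine the cost. Enforcing fairness only for applicants below a floor $p_0\le 1/(8k)$ multiplies the optimal regret by $\sqrt{1+p_0k^3}$, up to logarithmic factors.

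## 1 Introduction

A lender that learns from repayments must sometimes lend in order to learn, and may then pass over a better applicant for a less familiar one. Joseph, Kearns, Morgenstern, Neel and Roth [9] forbid this with a constraint drawn from Rawls. Each day one applicant arrives from each of $k$ groups, and the lender awards a loan by lottery. With high probability, no lottery may ever favor a worse applicant over a better one. When each group's quality is linear in $d$ features, their algorithm RidgeFair meets this constraint with regret $\tilde O(d\sqrt{k^3T})$. They place the multiplicative cost of fairness between $k$ and $k\sqrt d$.

The factor $k$ comes from *chaining* [11]. Two applicants who cannot be ranked must receive equal probabilities, and equality is transitive. Since approximate equality is not transitive, one might hope that a little tolerance removes the cost.

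Tolerance is also familiar from the legal doctrine that motivates [9]. Disparate impact is commonly screened with the four-fifths rule, which compares the selection rates of groups [6]. Its individual analogue would promise a better applicant four fifths of a worse applicant's chance. A lender might instead promise an additive margin, or protect only those applicants whose chances fall below some floor. Which of these promises are cheap?

Earlier work does not answer this question. Additive and multiplicative comparisons of probabilities appear in Dwork et al. [5]. Jabbari et al. [7] introduce the additive relaxation of our constraint, and show that it still forces exponential learning time in Markov decision processes. Liu et al. [12] study a different relaxation, which ties selection probabilities to the similarity of reward distributions. For exact fairness, [11] proves that constant per-round regret can persist for $\Omega(k^3)$ rounds, and [10] treats shared parameters and infinite choice sets. Zhang and Wang [14] obtain sharp rates in $T$ under margin conditions.

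We treat all nondecreasing tolerances together. Our main result is a lower bound, and we give an algorithm, SoftChaining, that meets it in the range stated in the abstract. Without any constraint the optimal regret is $\tilde\Theta(\sqrt{dkT})$. The table shows the factor by which several promises multiply it, up to logarithms. Applicant $i$ is better than applicant $j$, the lottery is $\pi$, we take $p_0\le1/(8k)$, and each cost is truncated to $[1,k]$.

| Promise | Cost |
|---|---|
| $\pi_j\le\pi_i$ | $k$ |
| $\pi_j\le\pi_i+\epsilon$ | $1/\sqrt\epsilon$ |
| $\pi_j\le(1+\epsilon)\pi_i$ | $\sqrt{k/\epsilon}$ |
| $\pi_j\le\pi_i+g(\pi_i)$, $g$ concave | $1/\sqrt{g(1/k)}$ |
| $\pi_i\ge\min\{p_0,\pi_j\}$ | $\sqrt{p_0k^3}$ |
| $\pi_i\ge\min\{p_0,\pi_j/(1+\epsilon)\}$, $\epsilon\le1$ | $\sqrt{kp_0}\,\min\{k,1/\epsilon\}$ |

Thus the individual four-fifths rule costs $\sqrt k$, and a floor at $1/(8k)$ costs as much as exact fairness. Yet the four-fifths rule enforced only below that floor is free, up to logarithms.

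## 2 Definitions: Learning and Tolerance

We use the model of [9]. There are $k\ge2$ groups with unknown parameters $\beta_i\in\mathbb R^d$, $\|\beta_i\|\le1$. In round $t\le T$ the algorithm sees contexts $x_{t,1},\dots,x_{t,k}$ of norm at most one, each drawn independently from its group's distribution. Applicant $i$ has quality $\mu_{t,i}=\beta_i\cdot x_{t,i}$ and *gap* $\Delta_{t,i}=\max_j\mu_{t,j}-\mu_{t,i}\in[0,2]$.

The history and the current contexts determine a lottery $\pi^t$. The algorithm draws $i_t\sim\pi^t$ and observes only $\mu_{t,i_t}$ plus independent $N(0,1)$ noise. Its regret is $R(T)=\mathbb E\sum_t\Delta_{t,i_t}$. We omit $t$ when discussing a single round.

A *tolerance* is a nondecreasing function $g:[0,\infty)\to[0,\infty)$. We write $\phi(p)=p+g(p)$.

**Definition 1 (Tolerant fairness).** *An algorithm is* **$(g,\delta)$-fair** *if on every instance, with probability at least $1-\delta$, all rounds $t$ and all pairs with $\mu_{t,i}>\mu_{t,j}$ satisfy $\pi^t_j\le\phi(\pi^t_i)$.*

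The choice $g=0$ gives the definition of [9], and $g=1$ imposes no constraint.

We now define the quantity that governs regret. Division by zero gives $\infty$.

**Definition 2.** *For real $n>0$ and $0<p\le1/n$, let*
$$m_n(p)=\max\Big\{1,\min\Big\{n,\frac p{g(p)}\Big\}\Big\},\qquad \Lambda_n(p)=\sup_{p\le z\le1/n}\frac{\phi(z)}z,$$
$$F_n(p)=np\cdot m_n(p)\Big(m_n(p)+\frac n{\Lambda_n(p)}\Big),\qquad \Gamma_n=\sup_{0<p\le1/n}F_n(p).$$

Informally, take $n\approx k$ and picture a crowd of poor applicants who each hold probability $p$. Together they hold $np$. Halving their share requires $m_n(p)$ tolerated steps along a chain, so the algorithm must resolve quality into that many layers. While it learns to do so, it may favor an uncertain applicant over a better one by a factor $\Lambda_n(p)$.

Since $F_n(1/n)=m_n(1/n)^2+m_n(1/n)/\phi(1/n)$, considering the cases $g(1/n)\ge1/n$ and $g(1/n)<1/n$ gives
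$$\Gamma_n\ge\max\Big\{1,\ \tfrac12\min\{n^2,1/g(1/n)\}\Big\}.\tag{1}$$

## 3 Tolerant Algorithms and Their Limits

We prove that, up to logarithmic factors and under the conditions of Theorem 2, the optimal regret lies between
$$\sqrt{dkT\,\Gamma_{k/4}}\quad\text{and}\quad\sqrt{dkT\,\Gamma_{8k}}.$$
We begin with the algorithm, whose analysis shows where each term of Definition 2 comes from. Throughout, $\tilde O$ and $\tilde\Theta$ hide polynomials in $\ln(kT/\delta)$ that do not depend on $g$.

### 3.1 SoftChaining

SoftChaining builds each lottery as a staircase whose height doubles as the gap shrinks. An exactly fair step would have to avoid every confidence interval. Our steps avoid only the widest intervals, and we average over their remaining possible positions. Two applicants who are ranked incorrectly then receive nearly the same probability. When the widest intervals leave too little room for a step, the algorithm uses its tolerance to sample those applicants more often.

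Two ingredients are borrowed. Keeping a separate data set for each level is due to Auer [3] and Chu et al. [4]. Probabilities inversely proportional to gaps go back to Abe and Long [2].

**Levels.** In this subsection let $n=8k$, $\Gamma=\Gamma_n$, $b=\lceil\log_2k\rceil$ and $\rho_s=2^{1-s}$. Let $S\ge0$ be the least integer with $\rho_S\le\sqrt{dk\Gamma/T}$.

A *level* is a pair $(s,\ell)$ with $1\le s\le S$ and $1\le\ell\le s+b$. Levels are ordered lexicographically. We call $s$ the *stage*, and call the level *outer* if $\ell\le s$ and *inner* otherwise. Stage $s$ uses the thresholds
$$a_\ell=\rho_\ell\quad(-1\le\ell\le s),\qquad a_\ell=\rho_s\Big(1-\frac{\ell-s}{2b}\Big)\quad(s<\ell\le s+b).$$
Level $(s,\ell)$ has the constants
$$\theta=\frac{a_{\ell-1}-a_\ell}8,\qquad p=\frac{2^{\ell-s}}n,\qquad M=\min\Big\{k,\Big\lceil\frac{32p}{g(p)}\Big\rceil\Big\}.$$
It also has an earlier stage $s'$ and a height $z$, which it uses to explore:

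- At an outer level, choose $s'\in\{\ell-1,\dots,s-1\}$ so that $z=2^{\ell-1-s'}/n$ maximizes $\phi(z)/z$. The possible values of $z$ are $p,2p,4p,\dots,1/n$, so $\phi(z)/z\ge\Lambda_n(p)/2$.
- At an inner level, take $s'=s-1$ and $z=1/n$.

In both cases let $\xi=\min\{g(z)/2,\,1/(4M)\}$.

**Estimates.** Let $X_i,Y_i$ be the contexts and rewards that a level has stored for group $i$, and let $V_i=I+X_i^\top X_i$. The level's estimate and width for the current applicant $i$ are
$$\hat y_i=x_i^\top V_i^{-1}X_i^\top Y_i,\qquad w_i=\zeta\|x_i\|_{V_i^{-1}}.$$
Here $\zeta=1+\sqrt{2\ln(2kTL/\delta')}$, where $L=1+S(S+b)$ and $\delta'=\min\{\delta,1/T\}$.

**Soft cuts.** Each level receives a set $C$ of candidates. Let $W$ consist of the $\min\{M,|C|\}$ widest candidates, with ties broken by index, and suppose $\sum_{i\in W}w_i\le\theta$. For $i\in C$ put
$$y^*=\max_{j\in C}\hat y_j,\qquad\hat\Delta_i=y^*-\hat y_i,\qquad J_i=[\hat\Delta_i-w_i,\hat\Delta_i+w_i].$$
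Let $U$ be uniform on $[a_\ell+2\theta,\,a_{\ell-1}-2\theta]\setminus\bigcup_{i\in W}J_i$, a set of length at least $2\theta$. The *soft cut* is the vector $h$ with $h_i=\Pr[\hat\Delta_i\le U]$ for $i\in C$ and $h_i=0$ otherwise. These probabilities are computed exactly, and $U$ is never sampled.

```
procedure SoftChaining(g, δ, T), one round
  q^0 ← uniform lottery
  for s from 1 to S do
    v ← (2^(-s)/k, ..., 2^(-s)/k);  C ← {1,...,k};  ℓ ← 0
    while ‖v‖₁ < 1 do
      ℓ ← ℓ + 1
      Compute the estimates, the widths and W at level (s,ℓ)
      if Σ_{i∈W} w_i > θ then                          ▷ explore
        π ← ξ·1_W + (v/2)·1[ℓ > s] + ω·q^(s'),  with ω chosen so ‖π‖₁ = 1
        Play π, store the observation at level (s,ℓ), and end the round
      h ← soft cut
      v ← v + min{4p, (1 − ‖v‖₁)/‖h‖₁}·h;  C ← {i : h_i = 1}
    q^s ← v
  Play q^S and discard the observation                 ▷ exploit
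```
Figure 1: SoftChaining, a $(g,\delta)$-fair algorithm for linear contextual bandits.

The procedure is well defined. The candidate with $\hat\Delta_i=0$ has $h_i=1$, so $C$ is never empty. On entering a level, $v=4p$ on $C$ and $v\le4p$ everywhere. Since $8p=2^{\ell-s}/k$, every outer cut is added with the full coefficient $4p$, and the loop ends at some $\ell$ between $s$ and $s+b$. Finally, $\omega\in[1/4,1]$.

**Theorem 1.** *For every tolerance $g$, all $k\ge2$ and $d,T\ge1$, and $0<\delta<1$, SoftChaining is $(g,\delta)$-fair and has regret $\tilde O(\sqrt{dkT\,\Gamma_{8k}})$. The same holds for every context sequence fixed in advance.*

**Remark.** The theorem does not cover contexts that react to the history, as the analysis of RidgeFair does. Such contexts can change the optimal regret of linear bandits even without fairness [8].

The proof uses two standard facts. Call a round *accurate* if $|\hat y_i-\mu_i|\le w_i$ for every applicant at every level.

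**Lemma 1.** *With probability at least $1-\delta'$, all rounds are accurate.*

We prove this in the supplement.

**Lemma 2 (From [1], Lemma 11).** *If $x_1,\dots,x_T\in\mathbb R^d$ have norm at most one and $V_t=I+\sum_{t'<t}x_{t'}x_{t'}^\top$, then $\sum_t\|x_t\|^2_{V_t^{-1}}\le2d\ln(1+T)$.*

The next lemma describes the staircase.

**Lemma 3.** *In an accurate round, the following hold at stage $s$.*

*(a) On entering level $(s,\ell)$, we have $\{i:\Delta_i\le a_{\ell-1}\}\subseteq C\subseteq\{i:\Delta_i\le a_{\ell-2}\}$.*

*(b) Every value of $v$, including $q^s$, satisfies $v_j-v_i\le\frac14g(v_i/4)$ whenever $\mu_i>\mu_j$.*

*(c) Every value of $v$ satisfies $\sum_iv_i\Delta_i\le(s+2)\rho_s$.*

*(d) If $-1\le\ell\le s$ and $\Delta_i\le\rho_\ell$, then $q^s_i\ge2^{\ell-s}/k$.*

*Parts (b)–(d) also hold for $q^0$.*

*Proof.* The claims about $q^0$ are immediate, and (a) holds for $\ell=1$. Suppose (a) holds at a level that makes a cut. Every candidate has width at most $\theta$, and a best applicant is a candidate. Hence $|\hat\Delta_i-\Delta_i|\le2\theta$ on $C$, and
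$$\Delta_i\le a_\ell\ \Rightarrow\ h_i=1,\qquad\Delta_i>a_{\ell-1}\ \Rightarrow\ h_i=0.\tag{2}$$
This proves (a) by induction. It also proves (d), since such an applicant receives the initial value $2^{-s}/k$ and each of the first $\ell$ cuts in full.

For (c), the initial vector contributes at most $2\cdot2^{-s}=\rho_s$. By (2), each outer cut contributes at most $4pk\rho_{\ell-1}=\rho_s$. The inner cuts have total mass at most one and are supported on gaps at most $\rho_s$.

For (b), fix $\mu_i>\mu_j$. By (2), a cut with $h_j>h_i$ must have $a_\ell<\Delta_i<\Delta_j\le a_{\ell-1}$. At most one cut in the stage has this property, and both applicants are candidates for it. Before that cut is added, $v_j\le v_i$. Afterwards, $v_i\ge4p$ and $v_j-v_i\le4p(h_j-h_i)$.

At that cut, $h_j-h_i\le\Pr[\hat\Delta_j\le U<\hat\Delta_i]$. If this event held with $U\notin J_i\cup J_j$, accuracy would give $y^*-\mu_j<U<y^*-\mu_i$, which contradicts $\mu_i>\mu_j$. Thus
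$$h_j-h_i\le\Pr[U\in J_i]+\Pr[U\in J_j].$$
If $M=k$, then $W=C$ and both terms vanish. Otherwise, intervals outside $W$ have length at most $2\theta/M$, so each term is at most $1/M\le g(p)/(32p)$. In either case $4p(h_j-h_i)\le g(p)/4\le g(v_i/4)/4$. □

*Proof of Theorem 1.* Condition on the contexts.

**Fairness.** Consider an accurate round. If it exploits, Lemma 3(b) suffices. Suppose it explores at level $(s,\ell)$. By Lemma 3(d) and the choice of $s'$ and $z$,
$$\Delta_i\le a_{\ell-2}\quad\Rightarrow\quad\omega q^{s'}_i\ge q_i^{s'}/4\ge z.\tag{3}$$
Let $\mu_i>\mu_j$. By Lemma 3(b), the term $\omega q^{s'}$ contributes at most $g(\pi_i)/4$ to $\pi_j-\pi_i$. The term $v/2$, if present, contributes at most $g(\pi_i)/8$. The term $\xi 1_W$ contributes positively only if $j\in W$. In that case $\Delta_i<\Delta_j\le a_{\ell-2}$, so (3) gives $\xi\le g(\pi_i)/2$. The total is at most $g(\pi_i)$, and Lemma 1 gives fairness.

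**The number of exploration rounds.** Fix a level. Put $u=z+\xi$ if it is outer and $u=2p+\xi$ if it is inner. When an accurate round explores there, each member of $W$ has probability at least $u$. By Cauchy–Schwarz,
$$\sum_i\pi_iw_i^2\ge u\theta^2/M.$$
By Lemma 2, the squared widths of the applicants chosen at this level sum to at most $Q=2\zeta^2kd\ln(1+T)$. Accuracy is determined before the draw. Hence the expected number of accurate rounds that explore at this level is at most
$$QM/(u\theta^2).\tag{4}$$

**Outer levels.** Here $\theta=\rho_\ell/8$ and $\rho_{s'}=2nz\rho_\ell$. By Lemma 3(a) and (c), one such round has expected regret at most
$$4M\xi\rho_\ell+(s'+2)\rho_{s'}\le4s\rho_\ell(Mu+nz).$$
Multiplying by (4) bounds the level's regret by $256\,sQ\,M(M+nz/u)/\rho_\ell$.

We have $u\ge\min\{\phi(z)/2,1/(4M)\}$ and $nz\le1$, so $nz/u\le4n/\Lambda_n(p)+4M$. Also $M\le33m_n(p)$ and $1/\rho_\ell=np/\rho_s$. The level's regret is therefore
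$$O\big(sQF_n(p)/\rho_s\big)=O(sQ\Gamma/\rho_s).$$

**Inner levels.** Here $\theta=\rho_s/(16b)$, and by Lemma 3 one round has expected regret at most $6s\rho_s$. Let $\gamma=g(1/n)\le g(p)$. We always have $M/u\le n^2$. If $M\ge2$, then $M\le64p/\gamma$, so $M/u\le32/\gamma$. If $M=1$, then $M/u\le\max\{2/\gamma,4\}$. By (1), $M/u\le64\Gamma$. The level's regret is thus $O(sb^2Q\Gamma/\rho_s)$.

**The total.** An accurate exploitation round costs at most $(S+2)\rho_S$, and inaccurate rounds contribute at most $2T\delta'\le2$. Hence
$$R(T)\le O\big(S(S+b^3)Q\Gamma/\rho_S\big)+T(S+2)\rho_S+2.$$
If $S=0$ the first term is absent. Otherwise $\rho_S>\frac12\sqrt{dk\Gamma/T}$. Since $S\le2+\log_2T$ and $Q=\tilde O(dk)$, the bound follows. □

### 3.2 A Lower Bound for Every Tolerance

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $g$ be any tolerance, and let $k,d\ge2$, $T\ge d^2k^5$ and $\delta\le1/72$. Every $(g,\delta)$-fair algorithm has regret*
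$$R(T)\ge\frac{c\sqrt{dkT\,\Gamma_{k/4}}}{\ln^2k}$$
*on some instance. This holds even when all groups share one context distribution that is known to the algorithm.*

Following [11], we draw the instance from a prior and use the posterior to constrain a fair algorithm. The new difficulty is that a tolerant algorithm need not play uniformly. It may be free to sample any one link of a chain very heavily. We therefore let each unknown coefficient appear at every position in the chain, and we space the positions quadratically. A sample at position $r$ then costs regret proportional to $r^2$ and yields information proportional to $r^2$, so no position is a cheap place to learn. Comparing regret with information in each round is in the spirit of Russo and Van Roy [13].

**The family of instances.** A *cell* is a pair $(i,J)\in[k]\times[d-1]$, so there are $N=k(d-1)$ cells. Each carries an independent uniform sign $\sigma_{i,J}$.

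Fix an integer $1\le m\le k$ and a scale $\eta>0$. Each applicant independently draws a uniform $J\in[d-1]$ and a *type* $(o,\lambda)$ from a fixed finite distribution with $|o|\le m^2$ and $0\le\lambda\le2m$. Set
$$x=\frac1{\sqrt2}\Big(\frac o{m^2},\ \frac\lambda{2m}e_J\Big),\qquad\beta_i=\sqrt2\,\eta\,\big(m^2,\,2m\sigma_{i,1},\dots,2m\sigma_{i,d-1}\big).$$
The applicant's quality is $\eta(o+\lambda\sigma_{i,J})$. We call the applicant *plain* if $\lambda=0$ and *uncertain* otherwise.

A cell is *open* until the posterior mean of its sign first leaves $[-1/3,1/3]$, and it is *closed* from then on. An uncertain applicant is open if its cell is. Both signs of an open cell have posterior probability at least $1/3$.

Say that $i$ *may beat* $j$ if $\mu_i>\mu_j$ has posterior probability at least $1/3$. A lottery is *cautious* if $\pi_j\le\phi(\pi_i)$ whenever $i$ may beat $j$. Finally, define
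$$\mathrm{reg}=\frac1\eta\sum_i\pi_i\,\mathbb E[\Delta_i\mid\text{history, contexts}],\qquad\mathrm{info}=\sum_{i\text{ open}}\pi_i\lambda_i^2.$$

**Lemma 4.** *Assume the conditions of Theorem 2. Let $A,B>0$ satisfy $B/A\le2k^2/m^2$, let $0<f\le1/2$, and set $\eta=\frac1{36}\sqrt{fNB/(AT)}$. Suppose that after every history with at most $fN$ closed cells, the next round has the following properties.*

*(i) There is a function $Z\ge0$ of the contexts, with $\mathbb EZ\le2A$, such that every cautious lottery has $B\cdot\mathrm{info}\le\mathrm{reg}+Z$.*

*(ii) With probability at least $1/6$ over the contexts, every cautious lottery has $\mathrm{reg}\ge A$.*

*Then every $(g,\delta)$-fair algorithm has regret at least $\sqrt{fNABT}/324$ for some choice of signs.*

*Proof.* The instances are admissible, because
$$\|\beta_i\|^2\le2\eta^2m^2(m^2+4d)\le\frac{4dk^3(k^2+4d)}{1296\,T}\le1.$$
In particular $\eta\lambda\le1$. Let $R$ be the regret averaged over the signs. We must show $R\ge\eta AT/9$, so we may assume $R\le\eta AT$.

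At the first incautious lottery, the posterior probability of a fairness violation is at least $1/3$. An incautious lottery is therefore ever played with probability at most $3\delta\le1/24$. Let $\tau$ be the first round that either starts with more than $fN$ closed cells or has an incautious lottery, with $\tau=T+1$ if there is none.

The likelihood factors over cells. The posterior mean of a cell's sign is $\psi=\tanh(\sum\eta\lambda\tilde y)$, where the sum runs over that cell's observations and $\tilde y$ is the reward minus $\eta o$. This is a martingale started at zero. Since $\tanh$ is 1-Lipschitz and $\tilde y$ has conditional variance at most $2$, one observation contributes conditional variance at most $2\eta^2\lambda^2$.

Stop $\psi$ when its cell closes or round $\tau$ begins. If the cell has closed, the stopped value has square greater than $1/9$. Summing over cells and using (i), the expected number of closed cells at the start of round $\tau$ is at most
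$$18\eta^2\,\mathbb E\sum_{t<\tau}\mathrm{info}_t\le\frac{18\eta^2}B\Big(\frac R\eta+2AT\Big)\le\frac{54\eta^2AT}B=\frac{fN}{24}.$$
By Markov's inequality, $\Pr[\tau\le T]\le1/24+1/24=1/12$.

Each round $t$ thus starts with at most $fN$ closed cells with probability at least $11/12$. The probability that $t<\tau$ and the event in (ii) occurs is then at least $\frac{11}{12}\cdot\frac16-\frac1{24}=\frac19$. Summing over $t$ gives $R\ge\eta AT/9$. □

*Proof of Theorem 2.* Let $n=k/4$ and $\kappa=48\ln k$. Choose $p\le1/n$ with $F_n(p)\ge\Gamma_n/2\ge1/2$, and write $\Lambda=\Lambda_n(p)$.

**Case 1: $m_n(p)<\kappa$.** Since $\Lambda\ge n\phi(1/n)$, we have $F_n(p)\le\kappa^2+\kappa/\phi(1/n)$. It suffices to prove a lower bound of order $\sqrt{dkT\max\{1,1/\phi(1/n)\}}$.

Give each applicant type $(0,1)$ with probability $1/k$, and type $(0,0)$ otherwise. Take
$$m=1,\qquad f=\tfrac12,\qquad A=\tfrac13,\qquad B=A\max\{1,1/\phi(1/n)\}.$$
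Then $B/A\le k$. With probability at least $\frac12(1-1/k)^{k-1}>1/6$, exactly one applicant is uncertain and that applicant is open. Every lottery then has $\mathrm{reg}\ge1/3$, which proves (ii).

For (i), note that $\mathrm{info}\le1$, so $Z=A$ works if $\phi(1/n)\ge1$. Otherwise let $X$ count the uncertain applicants, so that $\mathbb EX=1$. If $X\le3k/4$, some plain applicant has probability at most $1/n$. This applicant may beat every open applicant, so a cautious lottery has $\mathrm{info}\le X\phi(1/n)$. We can take
$$Z=B\big(X\phi(1/n)+1[X>3k/4]\big).$$
Markov's inequality and $\phi(1/n)\ge4/k$ give $\mathbb EZ\le2A$. Lemma 4 finishes this case.

**Case 2: $m_n(p)\ge\kappa$.** Let $m=\lfloor m_n(p)/\kappa\rfloor$. Then
$$m\ge\frac{m_n(p)}{2\kappa},\qquad m\le\frac k{4\kappa},\qquad m\,g(p)\le\frac p{24}.\tag{5}$$
We place the applicants on a ladder. For each rung $r=1,\dots,m$, an applicant is

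- plain of type $(-r^2,0)$ with probability $1/(4m)$, and
- uncertain of type $(-r^2,2r)$ with probability $\kappa/k$.

With the remaining probability, which is at least $1/2$, the applicant is plain of type $(0,0)$ and sits on rung $0$.

An uncertain applicant on rung $r$ has quality $\eta(1-(r-1)^2)$ or $-\eta(r^2+2r)$. If open, it may beat the plain applicants on rung $r-1$, and the plain applicants on rungs $0$ and $r$ may beat it.

Take
$$f=\frac1{8\kappa},\qquad A=\frac{kpm^2}{192},\qquad B=\max\Big\{\frac1{12},\ \frac k{1536\,\kappa\Lambda m}\Big\}.$$
From $1/2\le F_n(p)\le2n^2p\,m_n(p)$ and (5) we get $p\ge2/(k^2\kappa m)$, and hence $A\ge m/(96k\kappa)$. Also $B\le k/(48\kappa m)$. Thus $B/A\le2k^2/m^2$.

Call a round *regular* if rung $0$ has at least $k/4$ applicants, and every other rung has at least $k/(8m)$ plain and at most $2\kappa$ uncertain applicants. By Chernoff bounds and (5), each of these $2m+1\le k$ conditions fails with probability at most $e^{-\kappa/8}=k^{-6}$. A round is therefore irregular with probability at most $k^{-5}$.

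*Property (i).* Consider a regular round and a cautious lottery. The best quality is at least zero. An open applicant on rung $r$ thus has posterior expected gap at least $\eta r^2/3$, while its $\lambda^2$ equals $4r^2$. Hence
$$\mathrm{info}\le12\,\mathrm{reg}.\tag{6}$$
Let $q_r$ be the least probability of a plain applicant on rung $r$. Then $q_0\le1/n$ and
$$\mathrm{reg}\ge\frac k{8m}\sum_{r=1}^mr^2q_r.\tag{7}$$
By caution, an open applicant on rung $r$ has probability at most $\phi(\min\{q_r,1/n\})$. If this argument is below $p$, raise it to $p$. The definition of $\Lambda$ then bounds the probability by $\Lambda(p+q_r)$. Using (7),
$$\mathrm{info}\le8\kappa\Lambda\sum_{r=1}^mr^2(p+q_r)\le\frac{64\kappa\Lambda m}k\,(24A+\mathrm{reg}).\tag{8}$$
Together, (6) and (8) give $B\cdot\mathrm{info}\le\mathrm{reg}+A$.

In every round $\mathrm{info}\le4m^2$, so we can take $Z=A+4m^2B\cdot1[\text{irregular}]$. Its mean is at most $A+8k^{-3}A\le2A$.

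*Property (ii).* Suppose at most $fN$ cells are closed. The expected number of closed uncertain applicants on rungs $1$ and $2$ is at most $2\kappa f=1/4$. A given rung $r\ge1$ has no open applicant with probability at most $e^{-\kappa(1-f)}\le k^{-24}$. So with probability greater than $1/6$, all of the following hold:

- the round is regular;
- every rung $r\ge1$ has an open applicant;
- every uncertain applicant on rungs $1$ and $2$ is open.

On this event, the plain applicants on rung $0$ may beat everyone on the other rungs. Some applicant has probability at least $1/k\ge p/4$. Starting from that applicant, move to a plain applicant on rung $0$ if necessary. Then move to an open applicant on rung $1$, a plain applicant on rung $1$, an open applicant on rung $2$, and so on. Each applicant on this path may beat the previous one. Every plain applicant on rungs $1,\dots,m$ can be reached in at most $2m+1\le3m$ moves.

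If $\pi_j\le\phi(\pi_i)$ and $\pi_j\ge y$ for some $y\le p$, then $\pi_i\ge y-g(p)$. By (5), a cautious lottery therefore has $q_r\ge p/4-3m\,g(p)\ge p/8$ for every $r\ge1$. Now (7) gives
$$\mathrm{reg}\ge\frac k{8m}\cdot\frac{m^3}3\cdot\frac p8=A.$$

Both properties hold. By (5),
$$AB=\Omega\Big(kp\,m\Big(m+\frac k{\kappa\Lambda}\Big)\Big)=\Omega\big(F_n(p)/\kappa^3\big).$$
Since $N\ge dk/2$, Lemma 4 gives regret $\Omega(\sqrt{dkT\,\Gamma_n}/\kappa^2)$. □

## 4 The Cost of Particular Tolerances

The two theorems evaluate the same formula at $k/4$ and at $8k$. Only a steep rise of $g$ near the uniform lottery can separate them.

**Corollary 1.** *Under the conditions of Theorem 2, suppose $D=\phi(4/k)/\phi(1/(8k))$ is bounded by a constant. Then the optimal regret of $(g,\delta)$-fair algorithms is $\tilde\Theta(\sqrt{dkT\,\Gamma_{8k}})$.*

*Proof.* Let $p\le1/(8k)$. We have $m_{8k}(p)\le32m_{k/4}(p)$. For $1/(8k)\le z\le4/k$,
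$$\phi(z)/z\le8kD\,\phi(1/(8k))\le D\Lambda_{8k}(p),$$
so $\Lambda_{k/4}(p)\le D\Lambda_{8k}(p)$. Hence $\Gamma_{8k}\le32^3D\,\Gamma_{k/4}$. □

### 4.1 Concave Tolerances

Concave tolerances include the additive and multiplicative rules and their sums. Under such a tolerance, a mixture of permitted lotteries is again permitted.

**Corollary 2.** *Under the conditions of Theorem 2, the optimal regret for a concave tolerance $g$ is*
$$\tilde\Theta\Big(\sqrt{dkT\cdot\max\{1,\min\{k^2,1/g(1/k)\}\}}\Big).$$

*Proof.* Concavity gives $D\le32$ and $g(1/k)/8\le g(1/(8k))\le g(1/k)$. It also makes $p/g(p)$ nondecreasing. With $n=8k$, we thus have $m_n(p)\le m_n(1/n)$ and $\Lambda_n(p)\ge\Lambda_n(1/n)$, so $\Gamma_n=F_n(1/n)$.

Let $\gamma=g(1/n)$. If $m_n(1/n)=1$, then $F_n(1/n)\le1+\min\{n,1/\gamma\}$. Otherwise $F_n(1/n)\le2n\,m_n(1/n)=2\min\{n^2,1/\gamma\}$. Inequality (1) gives the matching lower estimate. □

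The first four rows of the table follow, as does the unconstrained rate. Taking $g=0$ shows that, for independent contexts, the cost of exact fairness lies at the lower end of the range left open in [9]. Moreover, no concave tolerance with $g(1/k)\le k^{-2}$ reduces that cost by more than logarithmic factors.

### 4.2 Floors

Without concavity, $g(1/k)$ can be a poor guide. The following rules place no constraint at all near the uniform lottery.

**Corollary 3.** *Under the conditions of Theorem 2, let $0<p_0\le1/(8k)$ and $0\le\epsilon\le1$. Require that $\pi_i\ge\min\{p_0,\pi_j/(1+\epsilon)\}$ whenever $\mu_i>\mu_j$. The optimal regret is*
$$\tilde\Theta\Big(\sqrt{dkT\,\big(1+kp_0\min\{k,1/\epsilon\}^2\big)}\Big).$$

*Proof.* The rule corresponds to $g(p)=\epsilon p$ for $p<p_0$ and $g(p)=1$ for $p\ge p_0$, so $D\le3$. With $n=8k$ we have $\Lambda_n(p)\ge n$. Hence $F_n(p)$ is within a factor of two of $np\,m_n(p)^2$. Finally, $m_n(p)=\min\{n,1/\epsilon\}$ for $p<p_0$, and $m_n(p)=1$ for $p_0\le p\le1/n$. □

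For $\epsilon=0$, a floor at $k^{-3}$ is free up to logarithms, while a floor at $k^{-2}$ already costs $\sqrt k$. The algorithm may explore almost as it likes under such a rule. The expense comes from moving poor applicants below the floor, which still requires it to break the chain that joins them to the best applicant.

We have not determined the exact logarithmic factors, the rate at short horizons, or the rate when $D$ is large.

## 5 Supplement

### 5.1 Proof of the Accuracy of the Intervals

*Proof of Lemma 1.* We follow the independence argument of [3, 4]. Fix the contexts, and implement the draw in each round with an independent uniform seed. Give every level its own sequence of $T$ independent Gaussian noise variables, and use the $t$-th of these if round $t$ explores at that level. This does not change the law of the process.

Fix a level, and condition on the seeds and on the noise of all earlier levels. The data stored at earlier levels are now determined at all times, because those levels never consult later ones. Whether a round explores at our level, and the lottery it then uses, depend only on those data and on our level's widths. The widths depend on stored contexts but not on stored rewards. By induction on $t$, the rounds and contexts stored at our level are determined, while their noise variables remain independent standard Gaussians.

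For a fixed round and group, let $e$ be the vector of stored noise. Then
$$\hat y_i-\mu_i=-x_i^\top V_i^{-1}\beta_i+x_i^\top V_i^{-1}X_i^\top e.$$
The first term has magnitude at most $\|x_i\|_{V_i^{-1}}$, since $V_i\succeq I$ and $\|\beta_i\|\le1$. The second is a centered Gaussian with variance at most $\|x_i\|^2_{V_i^{-1}}$, since $X_i^\top X_i\preceq V_i$. Thus $|\hat y_i-\mu_i|>w_i$ with probability at most $2e^{-(\zeta-1)^2/2}=\delta'/(kTL)$. A union bound over rounds, groups and levels completes the proof. □
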